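# Large Congestion Games with Heterogeneous Random Players: Lévy Limits and the Exact Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study congestion games whose players have different weights and take part independently at random. Suppose that weights are bounded, costs grow at most exponentially, demands converge, and each player's expected weight vanishes. Then equilibria accumulate at those of a game with infinitely divisible loads, which we call a Lévy game. The known Wardrop and Poisson limits are special cases, but their efficiency does not extend to the general one.

For polynomial costs of degree at most $d$ with nonnegative coefficients, we give an exact variational formula for the worst-case price of anarchy under every bound $u$ on the participation probabilities. The benchmark is a planner who does not observe who takes part. As $u\to0$, the value tends to $\exp(d-\sqrt{2d}+O(\ln d))$, whereas Wardrop's model gives $\Theta(d/\ln d)$. In Lévy games, any two distinct weights already allow exponential growth in $d$. For equal weights, we prove that the Wardrop bound holds in all finite games if and only if $u\le d\,(d+1)^{-1-1/d}/(2^d-1)$. This settles a conjecture of Cominetti, Scarsini, Schröder, and Stier-Moses.

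## 1. Introduction

Wardrop's model [17] treats traffic as a fluid. Its equilibria solve a convex program, and they are never very inefficient. Let $\mathscr P_d$ be the class of polynomials of degree at most $d$ with nonnegative coefficients. For these costs the worst-case price of anarchy (PoA) is [13]

$$B(d)=\frac1{1-\mu_d}=\Theta\Big(\frac d{\ln d}\Big),\qquad \mu_d=\max_{t\ge0}\,(t-t^{d+1})=\frac{d}{(d+1)^{1+1/d}} .$$

We also set $\mu_0=0$. With finitely many weighted players, the worst case is instead $\Phi_d^{d+1}$, where $\Phi_d\sim d/\ln d$ solves $(1+t)^d=t^{d+1}$ [1]. One expects the smaller bound to be the relevant one whenever no single player matters much.

Cominetti, Scarsini, Schröder, and Stier-Moses [6] justified this expectation in two settings. In the first, weights vanish. In the second, players have unit weight and their participation probabilities vanish. Both limits are Wardrop games, and both obey the bound $B(d)$. That paper leaves two questions about random participation:

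- What happens when weights and probabilities both vary, as they do with cars and trucks [6, Section 8]?
- With unit weights, is there a positive participation probability below which $B(d)$ already holds in the finite game? They conjecture that there is [6, Section 7].

A single link shows why the first question is delicate. Give it the cost $c(z)=z^2$. Load it with a fluid mass $x$ of cars and a Poisson number of unit-weight trucks with mean $r$. A car expects to pay $(x+r)^2+r$, and a truck expects to pay $(1+x+r)^2+r$. The effect of trucks on cars now differs from the effect of cars on trucks. We show that this asymmetry, although it looks slight, makes the limit game both hard to solve and exponentially inefficient.

### 1.1. Our Contribution

For $u\in(0,1]$, let $R_d(u)$ be the supremum of the PoA over finite games with costs in $\mathscr P_d$, arbitrary weights, and participation probabilities at most $u$. As in [6], the planner does not observe who is active. Our main result is an exact formula for $R_d(u)$, which yields

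$$\lim_{u\to0}R_d(u)=\exp\big(d-\sqrt{2d}+O(\ln d)\big). \tag{1}$$

In more detail, we prove the following.

(a) With bounded weights, convergent demands, and costs of at most exponential growth, vanishing expected weights lead to a *Lévy game* (Theorem 1). Finding its equilibria is PPAD-hard for cubic costs (Proposition 1).

(b) The worst-case PoA has an exact description for every $u>0$ and every cost class closed under rescaling (Theorem 2). For $\mathscr P_d$, its limit as $u\to0$ is the worst-case PoA of Lévy games and is given by a finite-dimensional formula (Theorem 3).

(c) The estimate (1) holds. Moreover, $R_d(q^d)^{1/d}\to\max\{\mathrm e,1/(1-q)\}$ for each $q\in(0,1)$ (Theorem 4). The growth rate thus changes regime at $u=(1-1/\mathrm e)^d$.

(d) In Lévy games, the growth (1) already occurs on parallel links. Exponential growth also occurs when the equilibrium is unique, and when the only weights are $1$ and $W$, for any fixed $W>1$ (Theorem 5).

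(e) With equal weights and costs in $\mathscr P_d$, the worst-case PoA equals $B(d)$ exactly when $u\le\mu_d/(2^d-1)$ (Theorem 6).

### 1.2. Related Literature

Apart from [6], the closest work is [7]. It determines the PoA for unit weights and affine costs, where the threshold in (e) is $1/4$, and it shows that equal probabilities are the worst case. Overlapping affine bounds appear in Kleer and Schäfer [9]. Bilò, Moscardelli, and Vinci [3] treat weighted players with affine costs in a related model, where each player randomizes uniformly over a fixed number of paths.

For $d\ge2$ and small $u$, the best earlier bounds we know are $B(d)\le R_d(u)\le\Phi_d^{d+1}$, from [13] and [1, 15]. Random demand made of infinitesimal users is studied in [8, 16]. Poisson games are due to Myerson [11], and Poisson moments also govern the approximability of social optima [12].

Several of our tools are borrowed. The upper bounds are smoothness arguments [14]. Theorem 2 extends to random participation a tightness theorem of Bhawalkar, Gairing, and Roughgarden [2], and our lattice and tree instances follow their use of geometrically scaled weights. Christodoulou et al. [5] used iterated dominance to obtain unique, exponentially bad equilibria in deterministic weighted games. Klimm and Warode [10] proved PPAD-hardness for Wardrop games with class-specific costs. In our reduction all players share the same cost functions. The probabilistic part of Theorem 1 is the classical limit theory of sums of negligible independent variables.

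### 1.3. Organization of the Paper

Section 2 defines the games and Section 3 treats the limit. Section 4 gives the exact formulas, and Section 5 evaluates their growth. Section 6 deals with equal weights, and Section 7 lists open questions. The appendices contain the longer estimates and constructions.

## 2. Congestion Games: Definitions and Notation

A structure consists of finite sets $\mathscr E$ of resources and $\mathscr T$ of types, strategy sets $\mathscr S_t\subseteq2^{\mathscr E}$, and continuous nondecreasing costs $c_e:\mathbb R_+\to\mathbb R_+$. Throughout, $d\ge1$ is an integer, $N_r$ is a Poisson variable with mean $r$, and $\delta_w$ is the unit mass at $w$.

### 2.1. Weighted Bernoulli Games

There are finitely many players. Player $i$ has a type $t_i$ and a weight $w_i>0$. She is active with probability $u_i$ and draws a strategy from a distribution $\sigma_i$ on $\mathscr S_{t_i}$. All these draws are independent.

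Let $Y_{t,s}$ be the total weight of active players of type $t$ who choose $s$. Let $X_e$ be the total weight of active players who use $e$, and let $X_e^{-i}$ be the same quantity without player $i$. The cost of strategy $s$ to player $i$ is

$$\sum_{e\in s}\mathsf E\,c_e(w_i+X_e^{-i}).$$

A profile $\sigma$ is an *equilibrium* if every $\sigma_i$ is supported on strategies of least cost. The social cost is $\mathsf{SC}(\sigma)=\sum_e\mathsf E[X_ec_e(X_e)]$. The PoA is the largest social cost of an equilibrium divided by the least social cost of any profile, with $0/0=1$.

### 2.2. Lévy Games

Let $\lambda$ be a finite measure on $\mathbb R_+$ with bounded support. Denote by $Z(\lambda)$ the nonnegative infinitely divisible variable with

$$\ln\mathsf E\,\mathrm e^{\theta Z(\lambda)}=\int\frac{\mathrm e^{\theta w}-1}{w}\,\lambda(dw), \tag{2}$$

where the integrand equals $\theta$ at $w=0$. Its $j$th cumulant is $\int w^{j-1}\lambda(dw)$. Thus $Z(b\delta_0)=b$ is a fluid load. Also $Z(ra\delta_a)=aN_r$, and we call this a *stream of weight $a$ and rate $r$*. Differentiating (2) and using uniqueness of Laplace transforms gives the standard size-bias identity

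$$\mathsf E[Z(\lambda)\,c(Z(\lambda))]=\int\mathsf E\,c(w+Z(\lambda))\,\lambda(dw). \tag{3}$$

A *Lévy game* consists of a structure whose costs grow at most exponentially and of one such measure $\pi_t$ for each type. The measure $\pi_t$ describes how the expected demand is distributed over weights.

A flow is a family of measures $y_{t,s}$ with $\sum_sy_{t,s}=\pi_t$. It induces the measures $x_e=\sum_t\sum_{s\ni e}y_{t,s}$. The cost of strategy $s$ at weight $w$ is

$$\sum_{e\in s}\mathsf E\,c_e(w+Z(x_e)).$$

A flow is an *equilibrium* if, at every $w$ in the support of $y_{t,s}$, the strategy $s$ has least cost in $\mathscr S_t$. The social cost is $\mathsf{SC}(y)=\sum_e\mathsf E[Z(x_e)c_e(Z(x_e))]$, and the PoA is defined as before. We write $R_d(0)$ for its supremum over Lévy games with costs in $\mathscr P_d$.

## 3. Convergence of Weighted Bernoulli Games

Consider a sequence of weighted Bernoulli games on a fixed structure whose costs grow at most exponentially. Assume that all weights lie in a bounded interval $[0,\bar w]$ and that

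$$\varepsilon_n:=\max_iu_i^nw_i^n\to0,\qquad\sum_{i:\,t_i^n=t}u_i^nw_i^n\,\delta_{w_i^n}\to\pi_t\ \text{ weakly}. \tag{4}$$

To a profile $\sigma^n$ we associate the flow $y^n_{t,s}=\sum_{i:\,t^n_i=t}u_i^nw_i^n\sigma_i^n(s)\,\delta_{w_i^n}$.

**Theorem 1.** *Under these assumptions, let $\sigma^n$ be equilibria. The flows $y^n$ are weakly relatively compact, and each accumulation point $y$ is an equilibrium of the Lévy game with demands $\pi_t$. Along a subsequence converging to $y$, the variables $Y^n_{t,s}$ converge jointly in distribution to independent variables $Z(y_{t,s})$, and $\mathsf{SC}(\sigma^n)\to\mathsf{SC}(y)$.*

*Proof.* The measures have bounded mass on a compact interval, so they are relatively compact. Pass to a subsequence with $y^n\to y$. Then $\sum_sy_{t,s}=\pi_t$. For fixed real numbers $\theta_{t,s}$,

$$\ln\mathsf E\exp\sum_{t,s}\theta_{t,s}Y^n_{t,s}=\sum_i\ln(1+\eta_i),\qquad\eta_i=u_i^n\sum_s\sigma^n_i(s)\big(\mathrm e^{\theta_{t^n_i,s}w_i^n}-1\big).$$

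Since $\eta_i=O(u_i^nw_i^n)$, we have $\sum_i\eta_i^2=O(\varepsilon_n)$. The expression therefore equals

$$\sum_{t,s}\int\frac{\mathrm e^{\theta_{t,s}w}-1}{w}\,y^n_{t,s}(dw)+O(\varepsilon_n).$$

This proves joint convergence and shows that every exponential moment stays bounded. Hence $\mathsf Ef(w^n+X_e^n)\to\mathsf Ef(w+Z(x_e))$ whenever $w^n\to w$ and $f$ is continuous with at most exponential growth. In particular, social costs converge. Deleting one player from each game changes the flow by mass at most $\varepsilon_n$, so it does not affect these limits.

Let $w$ lie in the support of $y_{t,s}$. There are players $i^n$ of type $t$ who use $s$ with positive probability and whose weights tend to $w$. Their equilibrium inequalities converge to those of the Lévy game at weight $w$. ∎

The two limits in [6] correspond to demands concentrated at $0$ and at $1$. Every Lévy game arises from some sequence (4): approximate $\pi_t$ by finitely many atoms at positive weights, and split each atom among many players. Hence every Lévy game has an equilibrium. Unlike in the two special cases, it can be hard to find.

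**Proposition 1.** *It is PPAD-hard to find an equilibrium of a Lévy game, up to an inverse-polynomial additive error in costs. This holds with costs in $\mathscr P_3$ and two types, of weights $0$ and $1$.*

*Proof.* Let $P,Q\in[0,1]^{n\times n}$ be the cost matrices of a bimatrix game. It is PPAD-hard to find mixed strategies $(\xi,\eta)$ supported on $1/n$-best responses to each other [4].

Put $\varepsilon=n^{-3}$ and create resources $(i,j)$ with costs

$$(1+3P_{ij}-Q_{ij})z^2+(2+Q_{ij}-2P_{ij})z^3.$$

The first type has demand $\varepsilon^2\delta_0$ and chooses a row. The second has demand $\varepsilon^3\delta_1$ and chooses a column. Column $j$ also contains a private resource of constant cost $4n-\sum_i(3+P_{ij})$.

If the demands split in proportions $\xi$ and $\eta$, the load on $(i,j)$ is $\varepsilon^2\xi_i+N_{\varepsilon^3\eta_j}$. At weight $0$ this resource costs $(3+P_{ij})\varepsilon^3\eta_j+O(\varepsilon^4)$. At weight $1$ it costs $3+P_{ij}+(8+Q_{ij})\varepsilon^2\xi_i+O(\varepsilon^3)$. Row $i$ and column $j$ therefore cost

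$$\varepsilon^3\big(3+(P\eta)_i+O(n\varepsilon)\big)\qquad\text{and}\qquad4n+\varepsilon^2\big(8+(Q^{\top}\xi)_j+O(n\varepsilon)\big).$$

An equilibrium with error $\varepsilon^4$ thus gives strategies supported on $O(n^{-2})$-best responses. ∎

## 4. The Exact Price of Anarchy

### 4.1. General Costs

For $u\in(0,1]$, let $\mathscr Y_u$ consist of the finite sums $Y=\sum_iw_iU_i$, where $w_i>0$ and the $U_i$ are independent $\mathsf{Bernoulli}(u)$ variables. The empty sum is allowed. To such a sum we attach the measure $\lambda_Y=u\sum_iw_i\delta_{w_i}$. Let $\mathscr Y_0$ consist of the variables $Y=Z(\lambda)$, with $\lambda_Y=\lambda$.

For a cost $c$ and $X,Y\in\mathscr Y_u$, define the triple

$$A=\mathsf E[Xc(X)],\qquad O=\mathsf E[Yc(Y)],\qquad D=\int\mathsf E\,c(X+w)\,\lambda_Y(dw). \tag{5}$$

These represent one resource's cost at equilibrium, at the optimum, and under unilateral deviations to the optimum.

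**Theorem 2.** *Let $u\in(0,1]$. Let $\mathscr C$ be a class of costs that contains a nonzero function and is closed under $c\mapsto\alpha c(\beta\,\cdot)$ for $\alpha,\beta>0$. Let $K$ be the set of finite sums of triples (5) with $c\in\mathscr C$. The supremum of the PoA over weighted Bernoulli games with costs in $\mathscr C$ and $u_i\le u$ equals*

$$\sup\{A/O:\ (A,O,D)\in K,\ 0<A\le D\}.$$

*It is approached by pure equilibria of games with $u_i\equiv u$.*

*Proof. Upper bound.* Let $\sigma$ be an equilibrium and $\sigma^*$ any profile, with loads $X_e$ and $X_e^*$. Let $p_{i,e}$ and $p^*_{i,e}$ be the corresponding probabilities that $i$ is active and uses $e$. The equilibrium condition and monotonicity give

$$\mathsf{SC}(\sigma)=\sum_{e,i}p_{i,e}w_i\,\mathsf Ec_e(w_i+X_e^{-i})\le\sum_eD_e,\qquad D_e:=\sum_ip^*_{i,e}w_i\,\mathsf Ec_e(w_i+X_e).$$

The triple $(\mathsf E[X_ec_e(X_e)],\mathsf E[X_e^*c_e(X_e^*)],D_e)$ is separately affine in each of the numbers $p_{i,e},p^*_{i,e}\in[0,u]$. It is therefore a convex combination of its values when all these numbers lie in $\{0,u\}$. Those values have the form (5). Since $K$ is a convex cone, it contains $(\mathsf{SC}(\sigma),\mathsf{SC}(\sigma^*),\sum_eD_e)$.

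*Lower bound.* Let $(A,O,D)$, with $0<A\le D$, be the sum of the triples of finitely many $(c_j,X_j,Y_j)$. Let disjoint sets $I_X$ and $I_Y$ index all summands of the $X_j$ and of the $Y_j$. Each $i\in I=I_X\cup I_Y$ has a weight $w_i$ and belongs to a triple $j(i)$. Let $\mathbf 1_i$ be the corresponding unit vector of $\mathbb Z^I$.

We first build an infinite game. At each $v\in\mathbb Z^I$, place a player with probability $u$ and weight $h(v)=\prod_iw_i^{v_i}$. Also place resources $(j,v)$ with costs $c_j(z/h(v))/h(v)$. Player $v$ has the two disjoint strategies

$$s_v=\{(j(i),v-\mathbf 1_i):i\in I_X\},\qquad s_v^*=\{(j(i),v-\mathbf 1_i):i\in I_Y\}.$$

Under the profile $s$, resource $(j,v)$ is used by the players $v+\mathbf 1_i$ with $i\in I_X$ and $j(i)=j$. Its load is distributed as $h(v)X_j$. The resources at $v$ therefore contribute $A$ to the social cost. Likewise, they contribute $O$ under $s^*$.

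After multiplication by $uh(v)$, the cost of player $v$ under $s$ and her cost after deviating are

$$\sum_{i\in I_X}uw_i\,\mathsf E[c_{j(i)}(X_{j(i)})\mid U_i=1]=A,\qquad\sum_{i\in I_Y}uw_i\,\mathsf Ec_{j(i)}(X_{j(i)}+w_i)=D.$$

So no player gains by deviating.

Now keep only the players in $\{1,\dots,L\}^I$ and the resources they can use. Allow the players on the boundary of this box only the strategy $s_v$. Interior players face the same costs as before, so $s$ is an equilibrium. Only $O(L^{|I|-1})$ resources are affected by the boundary, and each contributes a bounded amount. Thus $s$ costs $L^{|I|}(A+o(1))$, while the profile in which all interior players switch costs $L^{|I|}(O+o(1))$. ∎

### 4.2. Polynomial Costs

For polynomials, the worst equilibrium load turns out to be deterministic. Only two functionals of the optimal load remain:

$$\psi_k(Y)=\int(1+w)^k\lambda_Y(dw),\qquad M_k(Y)=\mathsf EY^{k+1}.$$

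In Lévy games, the worst optimal load uses a single weight.

**Lemma 1.** *For every $k\ge0$ and $Y\in\mathscr Y_0$, there are $a,b\ge0$ such that $Y'=Z(b\delta_a)$ satisfies $\psi_k(Y')=\psi_k(Y)$ and $M_k(Y')\le M_k(Y)$.*

*Proof.* Assume $\lambda_Y\neq0$. If $k\le1$, it suffices to match the first two cumulants. Let $k\ge2$, and let $[0,\bar w]$ contain the support of $\lambda_Y$. The measures on this interval with the given value of $\psi_k$ form a weakly compact convex set. The functional $M_k$ is a polynomial in the cumulants, so it has a minimizer $\lambda$ on this set.

Put $m_j=\mathsf EZ(\lambda)^j>0$. The derivative of $m_{k+1}$ with respect to the $j$th cumulant is $\binom{k+1}jm_{k+1-j}$. Hence the derivative of $M_k$ in the direction $\delta_w$ is $(1+w)^kF\big(w/(1+w)\big)$, where

$$F(t)=\sum_{i=0}^k\binom kit^i(1-t)^{k-i}h_i,\qquad h_i=\frac{(k+1)\,m_{k-i}}{i+1}.$$

Moments are log-convex in their order, and $1/(i+1)$ is strictly log-convex. So the sequence $(h_i)$ has positive second differences, and its Bernstein polynomial $F$ is strictly convex on $[0,1]$.

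It follows that $F(w/(1+w))$ has a unique minimizer $a\in[0,\bar w]$. If $\lambda$ were not concentrated at $a$, moving toward the multiple of $\delta_a$ with the same $\psi_k$ would decrease $M_k$. ∎

The case $a=0$ is the limit of $aN_{b/a}$ as $a\downarrow0$, so it can be omitted from infima.

**Theorem 3.** *Let $d\ge1$ and $u\in[0,1]$.*

*(a) We have*

$$\frac1{R_d(u)}=\max_{\tau\ge0}\ \inf_{0\le k\le d,\ Y\in\mathscr Y_u}\big\{M_k(Y)+\tau(1-\psi_k(Y))\big\}.$$

*(b) In terms of the Touchard polynomials $T_j(r)=\mathsf EN_r^j$,*

$$\frac1{R_d(0)}=\max_{\tau\ge0}\ \inf_{0\le k\le d,\ a,r>0}\big\{a^{k+1}T_{k+1}(r)+\tau\big(1-ra(1+a)^k\big)\big\}.$$

*(c) We have $R_d(0)\le R_d(u)\le\mathrm e^{2^du}R_d(0)$.*

*Proof.* (a) Let $H_u$ be the convex hull of the pairs $(\psi_k(Y),M_k(Y))$ with $k\le d$ and $Y\in\mathscr Y_u$. It contains points with $\psi>1$. Consequently

$$\rho(u):=\inf\{M:(\psi,M)\in H_u,\ \psi\ge1\}$$

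is unchanged if we require $\psi>1$. By Lagrange duality, it equals the right side of (a). Let $\tau$ be an optimal multiplier.

Consider a triple (5) with $c(z)=z^k$, and let $x>\|X\|_{k+1}$. Minkowski's inequality gives $\mathsf E(X+w)^k\le(x+w)^k$. Thus $D\le x^{k+1}\psi_k(Y/x)$, while $O=x^{k+1}M_k(Y/x)$. Letting $x$ decrease to $\|X\|_{k+1}$, we obtain

$$O+\tau(A-D)\ge\rho(u)A. \tag{6}$$

By linearity, (6) holds for all sums of triples with costs in $\mathscr P_d$. For $u>0$, Theorem 2 now gives $R_d(u)\le1/\rho(u)$. For $u=0$, take an equilibrium $y$ and any flow $y^*$. By (3) and the equilibrium condition,

$$\mathsf{SC}(y)\le\sum_e\int\mathsf Ec_e(w+Z(x_e))\,x_e^*(dw).$$

So the summed triple again has $A\le D$, and (6) gives the same bound.

Conversely, take a convex combination $(\psi,M)=\sum_j\alpha_j(\psi_{k_j}(Y_j),M_{k_j}(Y_j))$ with $\psi>1$. For $u>0$, choose $c_j(z)=\alpha_jz^{k_j}$ and $X_j=\mathsf{Binomial}(n,u)/(nu)$. The summed triple has $O=M$, and $D\ge\psi$ by Jensen's inequality. Also $A\to1$ as $n\to\infty$. Theorem 2 gives $R_d(u)\ge1/M$.

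For $u=0$, Lemma 1 and an arbitrarily small perturbation let us assume that $Y_j=a_jN_{r_j}$, where $a_j>0$ and all $r_j$ are multiples of one $r>0$. Take $X_j=N_{nr}/(nr)$. Each of these variables is a sum of independent streams of rate $r$. Repeat the lattice construction, replacing each player by a type whose demand is one stream of rate $r$. By (3), the two costs of type $v$, multiplied by $rh(v)$, are again $A$ and $D$. The rest of the argument is unchanged.

(b) Combine (a) with Lemma 1.

(c) Replace $aN_r$ by $a\,\mathsf{Binomial}(n,r/n)$. This preserves $\psi_k$, and $M_k$ converges to its original value. When $r/n\le u$, the new pair lies in $H_u$, because it is separately affine in the $n$ probabilities. Hence $\rho(u)\le\rho(0)$.

For the other inequality, put $C=\mathsf E(1+N_u)^d\le\mathsf E2^{dN_u}\le\mathrm e^{2^du}$. For $1\le j\le d+1$,

$$\mathsf EN_u^j=u\,\mathsf E(1+N_u)^{j-1}\le u\,C^{(j-1)/d}.$$

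In $Y\in\mathscr Y_u$, replace each $U_i$ by an independent copy of $N_u$. This preserves $\psi_k$. By the multinomial expansion, it multiplies $M_k$ by at most $C$. Hence $\rho(0)\le C\rho(u)$. ∎

## 5. Growth of the Price of Anarchy

Up to a small factor, the convex hull in the last proof can be ignored. Define

$$G_k(u)=\sup\{1/M_k(Y):\ Y\in\mathscr Y_u,\ \psi_k(Y)\ge1\}.$$

**Lemma 2.** *For each $k$, the quantity $G_k(u)$ is bounded over $u\in[0,1]$. Every $Y\in\mathscr Y_u$ satisfies*

$$G_k(u)\,M_k(Y)\ge\min\{\psi_k(Y),\psi_k(Y)^{k+1}\}. \tag{7}$$

*Moreover, $G_d(u)\le R_d(u)\le B(d)\max_{k\le d}G_k(u)$.*

*Proof.* Boundedness follows from

$$\psi_k\le2^k\Big(\mathsf EY+\int w^k\lambda_Y(dw)\Big)\le2^k\big(M_k^{1/(k+1)}+M_k\big).$$

For $Y\ne0$, choose $t>0$ with $\psi_k(tY)=1$. Then $G_k(u)M_k(Y)\ge t^{-(k+1)}$. Also $1=\psi_k(tY)\ge\min\{t,t^{k+1}\}\,\psi_k(Y)$. Together these give (7).

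The right side of (7) is at least $\psi_k(Y)-\mu_d$ for $k\le d$. Taking convex combinations gives $\rho(u)\max_{k\le d}G_k(u)\ge1-\mu_d$. Finally, $\rho(u)\le1/G_d(u)$ by definition. ∎

By scaling and Lemma 1,

$$\frac1{G_k(0)}=\inf_{a>0}\ a^{k+1}\,T_{k+1}\Big(\frac1{a(1+a)^k}\Big). \tag{8}$$

**Example 1.** Evaluating (8) at the stated $a$ gives the following lower bounds. Quartic costs are the usual choice in traffic engineering.

| $d$ | $B(d)$ | $a$ | $R_d(0)$ is at least |
|---|---|---|---|
| 2 | 1.63 | 1 | 2.20 |
| 3 | 1.90 | 0.87 | 4.10 |
| 4 | 2.15 | 0.8 | 8.11 |

**Theorem 4.** *The following hold as $d\to\infty$.*

*(a) Both $\ln R_d(0)$ and $\ln G_d(0)$ equal $d-\sqrt{2d}+O(\ln d)$.*

*(b) For each fixed $q\in(0,1)$, we have $R_d(q^d)^{1/d}\to\max\{\mathrm e,1/(1-q)\}$.*

*Proof.* See Appendix A. ∎

Part (a) and Theorem 3(c) prove (1). The lattice games use weights on many scales, and they may also have good equilibria. The next result shows that exponential growth depends on neither feature, nor on a complicated network.

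**Theorem 5.** *Consider Lévy games with costs of the form $\alpha z^d$.*

*(a) On parallel links with a single type, the supremum of the PoA is at least $G_d(0)$.*

*(b) For large $d$, there are games with singleton strategies and a unique equilibrium whose PoA is $\Omega(2^d/d^2)$.*

*(c) For each $W>1$ there is $\gamma(W)>0$ such that, for large $d$, some game whose only weights are $1$ and $W$ has PoA at least $\mathrm e^{\gamma(W)d}$. One can take $\gamma(W)\to1$ as $W\to\infty$.*

*Proof.* See Appendix B. ∎

For $W=1$ the PoA is at most $B(d)$ by [6]. An arbitrarily small fixed difference in weights therefore changes the growth in $d$ from sublinear to exponential.

## 6. The Threshold for Equal Weights

**Theorem 6.** *Let $d\ge1$ and*

$$u_d^*=\frac{\mu_d}{2^d-1}.$$

*Consider Bernoulli games with unit weights, costs in $\mathscr P_d$, and $u_i\le u$. The supremum of their PoA equals $B(d)$ if $0<u\le u_d^*$. It is strictly larger if $u_d^*<u\le1$.*

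Thus $u_1^*=1/4$, as in [7], while $u_2^*\approx0.128$, $u_3^*\approx0.067$, and $u_4^*\approx0.036$. The proof uses two elementary estimates. We write $n^{\underline j}=n(n-1)\cdots(n-j+1)$, and $\Delta$ for the forward difference.

**Lemma 3.** *For all integers $m,n,j\ge0$,*

$$m\,n^{\underline j}-m^{\underline{j+1}}\le\mu_j\,n^{\underline{j+1}}+j\,n^{\underline j}.$$

*Proof.* If $m\le j$, the left side is at most $jn^{\underline j}$. If $m>n$, it is nonpositive. Otherwise $j<m\le n$, and we put $t=(m-j)/(n-j)$. Then $(m-j)n^{\underline j}=t\,n^{\underline{j+1}}$. Also $m^{\underline{j+1}}\ge t^{j+1}n^{\underline{j+1}}$, because $(m-i)/(n-i)\ge t$ for $0\le i\le j$. Now use $t-t^{j+1}\le\mu_j$. ∎

**Lemma 4.** *Let $f(z)=z^k$ with $k\le d$, and let $\beta_j=\Delta^{j+1}f(1)/\Delta^jf(1)$. Then $\mu_j+u_d^*\beta_j\le\mu_d$ for $0\le j\le k$.*

*Proof.* The cases $j=0$ and $j=k$ follow from $\beta_0=2^k-1$ and $\beta_k=0$. Let $1\le j<k$, and let $V$ be $1$ plus a sum of $j$ independent uniform variables on $[0,1]$. The integral formula for finite differences and Minkowski's inequality give

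$$1+\beta_j=\frac{\mathsf E(1+V)^{k-j}}{\mathsf EV^{k-j}}\le\Big(1+\frac1{\mathsf EV}\Big)^{k-j}=\Big(1+\frac2{j+2}\Big)^{k-j}.$$

By convexity,

$$\beta_j\le\frac2{j+2}\,(2^{k-j}-1)\le\frac{2^{1-j}}{j+2}\,(2^d-1).$$

Since $\mu_{j+1}\le\mu_d$, it suffices to show that $\mu_j/\mu_{j+1}\le1-2^{1-j}/(j+2)$.

We have $\mu_1/\mu_2<0.65<2/3$ and $\mu_2/\mu_3<0.82<7/8$. For $j\ge3$, write $\mu_j=\frac j{j+1}(j+1)^{-1/j}$. The second factor increases with $j$, so $\mu_j/\mu_{j+1}\le1-(j+1)^{-2}$. Finally, $(j+1)^2\le2^{j-1}(j+2)$ for $j\ge3$. ∎

*Proof of Theorem 6. Upper bound.* Let $u\le u_d^*$. With unit weights, the first half of the proof of Theorem 2 produces only triples with $X\sim\mathsf{Binomial}(n,u)$ and $Y\sim\mathsf{Binomial}(m,u)$. It suffices to prove $D\le O+\mu_dA$ for these triples when $c(z)=z^k$ and $k\le d$. Indeed, for a sum of such triples, $A\le D$ then gives $A\le B(d)\,O$.

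Put $a_j=\Delta^jc(1)/j!>0$ for $0\le j\le k$. Newton's formula gives $(1+z)^k=\sum_ja_jz^{\underline j}$, and hence $z^{k+1}=\sum_ja_jz^{\underline{j+1}}$. Since $\mathsf EX^{\underline j}=u^jn^{\underline j}$,

$$\begin{aligned}
D-O&=\sum_{j=0}^ka_ju^{j+1}\big(m\,n^{\underline j}-m^{\underline{j+1}}\big)\\
&\le\sum_{j=0}^ka_ju^{j+1}n^{\underline{j+1}}\,(\mu_j+u\beta_j)\ \le\ \mu_dA.
\end{aligned}$$

The first inequality uses Lemma 3, a shift of index, and $(j+1)a_{j+1}=\beta_ja_j$. The second uses Lemma 4.

*Lower bounds.* Give every player probability $u$. Put $b(n)=\mathsf E(1+\mathsf{Binomial}(n-1,u))^d$, so that $b(n)\sim(nu)^d$. Let $t=(d+1)^{-1/d}$, so that $t-t^{d+1}=\mu_d$.

First take $n$ players and two parallel links with costs $z^d$ and $b(n)$. It is an equilibrium for everyone to use the first link. Leaving only a fraction $t$ of them there multiplies the social cost by $1-\mu_d+o(1)$. So the supremum is at least $B(d)$ for every $u>0$.

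Now suppose that $\eta:=u(2^d-1)>\mu_d$. We adapt the roundabout example of [7]. Take integers $n>m\ge1$ and put $\alpha=(1-m/n)/\eta$. For $i\in\mathbb Z_{n+m}$, create a resource $e_i$ with cost $\alpha z^d$ and a resource $f_i$ with cost $z^d/(nb(n))$. Player $i$ chooses between

$$\{e_i,f_{i+1},\dots,f_{i+n}\}\qquad\text{and}\qquad\{e_{i+1},f_{i+n+1},\dots,f_{i+n+m}\}.$$

If all choose the first strategy, each pays $\alpha+1$. A deviation costs at least $\alpha(1+\eta)+m/n=\alpha+1$, so this is an equilibrium. If all choose the second, each pays $\alpha+mb(m)/(nb(n))$.

Let $n\to\infty$ with $m/n\to t$, so that $\alpha\to\alpha_0=(1-t)/\eta>0$. The ratio of social costs tends to

$$\frac{1+\alpha_0}{\alpha_0+t^{d+1}}=\frac{1+\alpha_0}{1-\mu_d+\alpha_0(1-\eta)}>\frac1{1-\mu_d}.\qquad∎$$

## 7. Conclusions and Perspectives

Making each player's expected weight negligible does not by itself give the efficiency of Wardrop's model. For costs in $\mathscr P_d$ and equal weights, that efficiency is reached at the positive probability $u_d^*$. With unequal weights, the worst case remains exponential in $d$ even in the limit.

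Three questions remain open. We do not know the exact exponent when all weights lie in $[1,W]$. Theorems 4 and 5 place the worst-case price of stability of Lévy games between $\Omega(2^d/d^2)$ and $R_d(0)$. Finally, the formula in Theorem 3(a) ranges over arbitrary lists of weights, and we do not know whether Lemma 1 has an analogue for $u>0$.

## Appendix A. Growth of the Price of Anarchy: Proofs

*Proof of Theorem 4(a).* Since $B(d)\le d+1$, Lemma 2 reduces the claim to $\ln G_k(0)=k-\sqrt{2k}+O(\ln k)$. For $a>0$, put

$$p=k+1,\qquad\ell=\ln(1+a),\qquad r=\mathrm e^{-k\ell}/a,\qquad M=\mathsf E(aN_r)^p.$$

By (8), we must estimate the infimum of $M$ over $a$.

For the upper bound, apply $z^p\le(p/(\mathrm e\theta))^p\,\mathrm e^{\theta z}$ with $\theta=k\ell/a$. We have $\mathsf E\,\mathrm e^{\theta aN_r}\le\mathrm e^{1/a}$, $a/\ell\le\mathrm e^{a/2}$, and $(p/k)^p\le4$. Therefore

$$M\le4\exp(-p+pa/2+1/a).$$

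The choice $a=\sqrt{2/p}$ gives $M\le4\exp(-p+\sqrt{2p})$.

For the lower bound, we first remove the extreme values of $\ell$. If $\ell\le1/(2k)$, Jensen's inequality gives $M\ge(ar)^p\ge\mathrm e^{-p/2}$. If $\ell\ge1/2$, then $M\ge a^pr=(1-\mathrm e^{-\ell})^k\ge0.39^k$. Both bounds exceed $\exp(-k+\sqrt{2k})$ for large $k$.

In the remaining range, let $j=\lceil1/\ell\rceil\le2k$ and write $j\ell=1+\delta$, with $0\le\delta<\ell$. Keeping only the event $N_r=j$ and using Stirling's formula,

$$\ln M\ge(p-j)\ln(aj)-k(1+\delta)+j-r-O(\ln k).$$

The inequalities $\mathrm e^{\ell/2}\le a/\ell\le\mathrm e^\ell$ give

$$\ell/2+\delta-\ell^2/2\le\ln(aj)\le2\ell.$$

Moreover, $p-j=k-(j-1)$, $j-1\le1/\ell\le j$, and $r\le\mathrm e^{-k\ell}/\ell$. Hence

$$\ln M\ge-k+\frac{k\ell(1-\ell)}2+\frac{1-\mathrm e^{-k\ell}}{\ell}-O(\ln k).$$

Both fractions are nonnegative, and for large $k$ their sum is at least $\sqrt{2k}-O(1)$:

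- If $\ell\le(\ln k)/k$, the second fraction, which decreases in $\ell$, is at least $(k-1)/\ln k$.
- If $\ell\ge6/\sqrt k$, the first is at least $\frac32\sqrt k$.
- Otherwise, their sum is $k\ell/2+1/\ell-O(1)\ge\sqrt{2k}-O(1)$. ∎

*Proof of Theorem 4(b).* Part (a) and Theorem 3(c) give the lower bound $\mathrm e$. Next take $Y=aU_1\in\mathscr Y_{q^d}$ with $q(1+a)>1$. Then $\psi_d(Y)\ge1$ for large $d$, and $M_d(Y)=q^da^{d+1}$. Letting $a\downarrow1/q-1$ gives the lower bound $1/(1-q)$.

For the upper bound, fix $b\in(0,1/q-1)$. Let $0<u\le q^k$, and let $Y\in\mathscr Y_u$ satisfy $\psi_k(Y)\ge1$. The estimates below, as $k\to\infty$, are uniform in $u$ and $Y$.

If the weights larger than $b$ contribute at least $1/k$ to $\psi_k(Y)$, then

$$M_k(Y)\ge u\sum_iw_i^{k+1}\ge\frac1k\Big(\frac b{1+b}\Big)^k.$$

Otherwise delete these weights. Round the others down to the grid $\{b(1+k^{-2})^{-j}:j\ge0\}$, which divides $\psi_k$ by at most $(1+k^{-2})^{k+1}$. Then delete every grid value that occurs fewer than $(k+1)^2$ times. The grid values sum to $b(k^2+1)$, so this last step reduces $\psi_k$ by at most

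$$(k+1)^2\,b\,(k^2+1)\,\big(q(1+b)\big)^k=o(1).$$

None of these operations increases $M_k$. What remains is a weighted sum of independent $\mathsf{Binomial}(n_j,u)$ variables, with $n_j\ge(k+1)^2$ and $\psi_k\ge1-o(1)$.

For $i\le k+1$ we have $n_j^{\underline i}\ge(n_jk/(k+1))^i$. The factorial moments of each binomial, up to order $k+1$, thus dominate those of a Poisson variable with mean $n_juk/(k+1)$. The same then holds for ordinary moments. Substituting these Poisson variables gives $Y'\in\mathscr Y_0$ with $M_k(Y')\le M_k(Y)$ and $\psi_k(Y')\ge1-o(1)$. By (7) and part (a), $M_k(Y)\ge(1/\mathrm e-o(1))^k$.

Letting $b\uparrow1/q-1$, we conclude that the finite numbers $g_k=\sup_{0<u\le q^k}G_k(u)$ satisfy $\limsup_kg_k^{1/k}\le\max\{\mathrm e,1/(1-q)\}$. Lemma 2 gives $R_d(q^d)\le B(d)\max_{k\le d}g_k$, which completes the proof. ∎

## Appendix B. Simple Inefficient Games

*Proof of Theorem 5(a) and (b).* Fix $a,r>0$ with $\psi:=ra(1+a)^d>1$, and put $M=\mathsf E(aN_r)^{d+1}$. Index the links by the nodes of a complete $n$-ary tree, with leaves at level $0$ and root at level $L$. Set

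$$x_\ell=(nra)^\ell,\qquad C_\ell=(ra)^{-\ell},\qquad w_\ell=x_\ell/(nr).$$

A link at level $\ell$ has cost $C_\ell(z/x_\ell)^d$. Note that $w_\ell=ax_{\ell-1}$ for $\ell\ge1$.

In the flow $y$, each link at level $\ell$ carries a stream of weight $w_\ell$ and rate $nr$. As $n\to\infty$, its load divided by $x_\ell$ tends to $1$ in all moments. Weight $w_\ell$ therefore pays $(1+o(1))C_\ell$, and each level contributes $(1+o(1))n^L$ to the social cost.

Alternatively, split each stream above level $0$ evenly among the children of its link. Levels $1,\dots,L-1$ then contribute $n^LM$ each. Level $0$ contributes $n^L(\mathsf E(1+aN_r)^{d+1}+o(1))$, and the root contributes nothing. The ratio of the two social costs tends to $1/M$ as $n\to\infty$ and then $L\to\infty$.

(a) Allow every weight to use every link, and suppose that $ra<1$. Under $y$, all links at one level have the same cost. By Jensen's inequality, weight $w_\ell$ would pay at least $C_\ell/(ra)$ at any higher level. At level $\ell-1$ it would pay at least $C_{\ell-1}(1+a)^d=\psi C_\ell$. At lower levels its cost tends to infinity with $n$. Thus $y$ is an equilibrium for large $n$.

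For fixed $a$, the condition $ra<1$ holds when $\psi$ is close to $1$. Let $\psi\downarrow1$ and apply (8).

(b) Now the streams at level $0$ cannot move. Divide each other stream into $n$ types of rate $r$, one for each child. Each type may use only its original link or that child.

In any flow, a type of weight $w_\ell$ pays at most $C_\ell(\mathsf E(1+aN_r)^d+o(1))$ on its original link. If all types at level $\ell-1$ use their original links, it pays at least $\psi C_\ell$ on the child. By induction on $\ell$, the flow $y$ is the unique equilibrium for large $n$, provided that $\psi>\mathsf E(1+aN_r)^d$.

Choose $a=1+1/d$ and $r=2d/(1+a)^d$, so that $\psi=2d+2$. For $j\ge1$ we have $(1+ja)/(1+a)^j\le(3/4)^{j-1}$. Hence, as $d\to\infty$,

$$\mathsf E(1+aN_r)^d\le\sum_{j\ge0}\frac{(2d)^j}{j!}\Big(\frac{1+ja}{(1+a)^j}\Big)^d=1+2d+o(1)<\psi.$$

Similarly, $j2^{-j}\le\frac12(3/4)^{j-2}$ for $j\ge2$, and so

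$$M\le4\sum_{j\ge1}\frac{(2d)^j}{(j-1)!}\,(j2^{-j})^d=O(d^22^{-d}).\qquad∎$$

*Proof of Theorem 5(c).* For rates $r,r'>0$, put

$$A=\mathsf EN_r^{d+1},\qquad O=\mathsf E(WN_{r'})^{d+1},\qquad D=r'W\,\mathsf E(N_r+W)^d.$$

We first show that, with weights $1$ and $W$, the supremum of the PoA is at least

$$\frac1{O/A+(A/D)^d}. \tag{9}$$

Take a grid of resources with $m$ rows and $n$ columns, each with cost $z^d$. Add a resource $f$ with cost $(nA/r)\,(z/(nr'W))^d$. Each row has a stream of weight $1$ and rate $r$, which may use that whole row or $f$. Each column has a stream of weight $W$ and rate $r'$, which may use that whole column or $f$. Let $m,n\to\infty$ with $mr/(nr'W)\to t>A/D$.

Place the light streams on their rows and the heavy streams on $f$. By (3), light players pay $nA/r$. By Jensen's inequality, they would pay at least that much on $f$. Heavy players pay $(1+o(1))nA/r$, whereas their columns would cost $mD/(r'W)=(t+o(1))nD/r$. So this flow is eventually an equilibrium, and its social cost is at least $mnA$.

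Switching every stream gives social cost $mn(O+At^d+o(1))$. Letting $t\downarrow A/D$ proves (9).

It remains to choose the rates. Fix $\theta>0$ and let $r=\xi d$, where $\xi=\mathrm e^{-\theta}/\theta$. For $j\ge1$, Stirling's formula gives

$$j^d\,\mathsf P(N_r=j)=d^d\exp\big(d\,\phi(j/d)+O(\ln(j+1))\big),\qquad\phi(z)=\ln z-z\ln(z/\xi)+z-\xi.$$

The function $\phi$ is strictly concave. Its maximum is at $1/\theta$ and equals $g(\theta)-1-\ln\theta$, where $g(\theta)=(1-\mathrm e^{-\theta})/\theta$. Terms with $j/d$ outside any fixed neighborhood of $1/\theta$ therefore contribute an exponentially small fraction of $\mathsf EN_r^d$ and of $\mathsf EN_r^{d+1}$. It follows that

$$A\sim\frac d\theta\,\mathsf EN_r^d,\qquad\mathsf E(N_r+W)^d\ge(\mathrm e^{\theta W}-o(1))\,\mathsf EN_r^d,\qquad A^{1/d}\sim\frac d\theta\,\mathrm e^{g(\theta)-1}.$$

Take $0<\theta'<\theta$ and $r'=d\,\mathrm e^{-\theta'W}/(\theta'W)$. Applying the last estimate also with $\theta'W$ in place of $\theta$, we obtain

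$$\liminf_{d\to\infty}\frac DA\ge\frac\theta{\theta'}\,\mathrm e^{(\theta-\theta')W},\qquad\Big(\frac OA\Big)^{1/d}\to\frac\theta{\theta'}\,\mathrm e^{g(\theta'W)-g(\theta)}.$$

By (9), we may take for $\gamma(W)$ any number below

$$\min\big\{(\theta-\theta')W,\ \ g(\theta)-g(\theta'W)-\ln(\theta/\theta')\big\}.$$

The function $g$ decreases strictly from $1$ to $0$, so this minimum is positive when $\theta'$ is close to $\theta$. For $\theta=W^{-1/2}$ and $\theta'=\theta-1/W$, it tends to $1$ as $W\to\infty$. ∎
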